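# The Set-up Cost of Adaptive Rejection Sampling for Bivariate Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

Adaptive rejection sampling for a bivariate log-concave density maintains a partition of the domain into polygons, one for each tangent plane of the hat. The known generator needs O(N²) operations to insert N planes. We ask how much the partition really changes. The domain is a (possibly open) convex polygon and the starting hat is integrable. We show that the expected total change until the rejection constant falls to 1+ε is O(1/ε) for every log-concave density. The constant is absolute, apart from a logarithmic term that depends on the start. If the log-density is strongly concave on some disc, the expected change for N planes is O(N). Without this assumption it is O(N log(N/ε)) when the insertions stop at N planes or at accuracy ε. This bound is sharp, and for every N there is a density that forces a change of order N². A local update procedure performs a number of operations proportional to the change. The main tool is a bound of Clarkson–Shor type, valid in every dimension, for planes whose distribution depends on the planes already inserted.

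Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Adaptive rejection sampling, log-concave distributions, set-up time, randomized incremental construction

## 1. INTRODUCTION

Adaptive rejection sampling was introduced for univariate densities in [Gilks and Wild 1992]. Every rejected point becomes a new design point, where a tangent to the log-density is added to the hat. In [Hörmann 2000] the method is carried over to two dimensions. The hat then lives on a partition of the domain into convex polygons. Each new plane is intersected with all of them, so N design points cost O(N²) operations, and it is suggested there to add the points in small batches to save time. The univariate variants in [Martino and Louzada 2015] and [Martino 2017] limit the number of design points for similar reasons. Theoretical work such as [Achddou et al. 2019] concerns the rejection rate of other hats, not the cost of maintaining them.

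It is observed in [Hörmann 2000] that the final partition has only O(N) vertices. This leaves open a question that, as far as we know, has not been asked: *how many vertices are created and destroyed on the way?* Any generator that stores the polygons must pay for all of them.

Computational geometry answers this question for other insertion orders. An arbitrary order can create order N² vertices. A uniformly random order creates O(N) on average ([Clarkson and Shor 1989], [Guibas et al. 1992]), and this extends to certain biased orders of a given point set [Amenta et al. 2003]. These arguments do not apply to rejected points. Their distribution depends on the earlier points, so the design points are not exchangeable. For arbitrary orders one can maintain the graph of a Voronoi diagram in sublinear amortised time per insertion ([Allen et al. 2017], [Arseneva et al. 2020]), or an implicit envelope in polylogarithmic time [Chan 2010]. These structures do not supply the volumes below the hat that a generator needs.

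We show that rejected points behave like a random order when the cost is measured against the accuracy, but not always when it is measured against N. For a fixed polygonal domain and an integrable starting hat, the expected change needed to reach rejection constant 1+ε is O(1/ε). It is O(N) for N design points if the log-density is strongly concave on some disc. In general the average change per design point is O(log(N/ε)), and examples show that this logarithm is real and can be of order N.

The proof uses one property of the method: the region from which rejected points come only shrinks. It borrows the idea of resampling inside the simplices of a coarser partition from [Chazelle and Friedman 1990] and [Chazelle 1993]. A supermartingale and a recursion for a moment replace the independence used there. A logarithm of a ratio of scales also appears in deterministic mesh refinement [Hudson et al. 2006].

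Section 2 proves the basic bound in arbitrary dimension. Section 3 describes the update procedure. Section 4 contains the upper and lower bounds for two dimensions.

## 2. ADAPTIVE REJECTION AND THE PARTITION OF THE DOMAIN

Let D ⊂ R^d be an open convex polyhedron with n_D facets; D = R^d is allowed. Let f = e^g be a density on D with g finite and concave. We assume ∫f = 1, although the algorithm does not use this.

At a point x where g is differentiable, λ_x denotes the tangent plane of g. For a finite set of design points, l is the minimum of their planes and h = e^l is the hat. We write α = ∫_D h for the rejection constant and W = α − 1. The starting points are points of differentiability with distinct planes, and their rejection constant α₀ is assumed finite.

**Algorithm 1.** *Adaptive rejection*

Set-up: Construct h from the starting points.
`Repeat`
 Generate X with density proportional to h, and a uniform random number V.
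 `If` Vh(X) ≤ f(X), output X.
 `Else if` the stopping rule is not yet met, add X as a design point.

Each new design point has density (h−f)/W. Almost surely it is a point of differentiability and its plane is new. If W = 0, no further points are added.

To treat open polygons together with closed ones we use homogeneous coordinates. Let D̂ be the closed cone in R^{d+1} generated by D × {1}, and regard the planes as linear forms. The *cell* of a plane λ is {v ∈ D̂ : λ(v) = l(v)}.

A design point is interior to its cell, since no other supporting plane of g passes through a point of differentiability. A cell contains no line, since e^λ is integrable over it. Thus each cell is the cone over a d-dimensional polytope, and we use the words vertex, edge and face for this polytope. Vertices at infinity are included.

A *flag* consists of a plane λ and a chain F₀ ⊂ … ⊂ F_{d−1} of faces of its cell with dim F_i = i. We call F₀ its vertex. Flags of different partitions count as the same if they have the same plane and their faces span the same subspaces. For d = 2 each corner of a polygon carries two flags, and shortening an edge at one end does not affect the flags at the other end.

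The *size* m of a partition is its number of flags. The *change* S is the number of different flags that occur in all partitions constructed up to a given moment.

The cells are the non-vertical facets of the cone Γ = {(v,s) : v ∈ D̂, s ≤ l(v)}, which contains no line either. For d = 2 and N design points, Γ is the cone over a three-dimensional polytope with at most N + n_D + 1 facets. Euler's formula gives

$$m\le 12\,(N+n_D). \tag{1}$$

It is convenient to run Algorithm 1 in continuous time. Let μ be the measure e^s dx ds on R^{d+1}. Take a Poisson process of points (x,s,t) with intensity μ ⊗ dt on the set where x ∈ D, g(x) < s < l₀(x) and t > 0. Here l₀ belongs to the starting hat. A point is *active* for a hat e^l if s < l(x).

When a point arrives and is active for the current hat, x becomes a design point. This happens at rate W, and x has density (h−f)/W, so we obtain the hats of Algorithm 1. The accepted variates can be represented by an independent Poisson process of rate one. We write l_t, h_t, m(t) and S(t) for the quantities at time t.

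Let u = (v,a) with v ∈ D̂ and a ∈ R. A plane λ *cuts* u if λ(v) < a, and u is *alive* at time t if a ≤ l_t(v). Put

$$\rho_t(u)=\int_{\{x:\ \lambda_x\text{ cuts }u\}}\bigl(h_t(x)-f(x)\bigr)\,dx .$$

This is the rate at which u is cut, and it does not increase with t. A vertex v of the partition at time t is identified with (v, l_t(v)).

LEMMA 1. *Fix t < t′, the history up to time t, and u. Add finitely many deterministic points with times in (t,t′] to the Poisson process, and treat them by the same rule. Then*

$$E\Bigl[\mathbf 1\{u\text{ is alive at }t'\}\,e^{(t'-t)\rho_{t'}(u)}\Bigr]\le 1 .$$

PROOF. Let M_r = 1{u is alive at r}·exp(∫_t^r ρ_s(u) ds). While u is alive, M grows at rate ρ_r(u)M_r, and the Poisson points send it to zero at rate ρ_r(u). At the time of an added point it stays the same or drops to zero. Hence M is a bounded supermartingale on [t,t′] with M_t ≤ 1. By monotonicity the integral up to t′ is at least (t′−t)ρ_{t′}(u). □

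We divide time into phases of doubling length:

$$t_j=(2^j-1)/\alpha_0,\qquad \Delta_j=t_{j+1}-t_j=2^j/\alpha_0\qquad(j\ge0).$$

Let 𝓕_j be the history up to t_j. A vertex v of the partition at time t_j gets the *weight* k_j(v) = Δ_j ρ_{t_j}(v). Summing over the flags at time t_j, with v the vertex of the flag, we define

$$\Psi_j=\sum(1+k_j(v))^{d+1},\qquad \Phi_j=\sum(1+k_j(v))^{d+2}.$$

Let S_j be the number of different flags that occur during [t_j, t_{j+1}]. In this section C denotes constants that depend only on d. The point of the next lemma is that it bounds the higher moment by the lower one.

LEMMA 2. *E[S_j | 𝓕_j] ≤ CΨ_j and E[Φ_{j+1} | 𝓕_j] ≤ CΨ_j.*

PROOF. We condition on 𝓕_j throughout.

*Covering by simplices.* In every face of every cell at time t_j, choose a vertex of least weight. For a flag F₀ ⊂ … ⊂ F_{d−1} of the cell F_d, let σ be the cone spanned by the chosen vertices of F₀,…,F_d. Keep σ if it has full dimension.

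A polytope is the union of the pyramids with a given vertex as apex over the facets that miss this vertex. By induction, the simplices σ therefore cover D̂. Since F₀ lies in every F_i, no vertex of σ is heavier than F₀.

Call a Poisson point of the phase *relevant* for σ if it is active for the hat at time t_j and its plane cuts a vertex of σ. The number R_σ of relevant points is Poisson with mean k_σ ≤ (d+1)k_j(F₀). Each flag gives at most one simplex, so

$$\sum_\sigma(1+k_\sigma)^{d+1}\le C\,\Psi_j . \tag{2}$$

On σ the function l_{t_j} equals one plane λ_σ. A plane that cuts no vertex of σ is at least λ_σ on all of σ. Every point inserted during the phase was already active at t_j. Hence, throughout the phase, l_t restricted to σ is the minimum of λ_σ and the planes of some relevant points.

*Describing the new flags.* Consider a flag (λ; G₀,…,G_{d−1}) of a cell G_d at some time of the phase. We claim that for some σ, each G_i ∩ σ spans the same subspace as G_i.

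Choose p_i in the relative interior of the cone G_i. Some σ contains p₀ + δp₁ + … + δ^d p_d for a sequence δ ↓ 0. For each linear inequality φ ≥ 0 defining σ, the first nonzero number among φ(p₀),…,φ(p_d) is then positive. So for small δ all partial sums of this expression lie in σ. The first i+1 of them lie in G_i and are linearly independent, which proves the claim.

Since G_d ∩ σ has full dimension, λ is either λ_σ or the plane of a relevant point. The cone G_d ∩ σ is defined by the d+1 inequalities of σ and by inequalities λ ≤ λ′, where λ′ is again λ_σ or the plane of a relevant point. The span of G_{i−1} is obtained from the span of G_i by turning one of these inequalities into an equation.

The flag is thus determined by σ and a *description* of length d+1, consisting of λ and the d equations. Each entry is either a relevant point or one of d+2 fixed symbols, namely λ_σ and the facets of σ. The description also determines the ray v = G₀ in σ, and with it u = (v, λ(v)). We discard sequences that do not determine a ray of σ.

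There are at most (d+2+R_σ)^{d+1} descriptions for σ. The expectation of this number is at most C(1+k_σ)^{d+1}, so (2) gives the first assertion.

*The new weights.* For a flag at time t_{j+1}, the point u is alive and the weight of its vertex is 2Δ_j ρ_{t_{j+1}}(u). As (1+2y)^{d+2} ≤ Ce^y for y ≥ 0,

$$\Phi_{j+1}\le C\sum_\sigma\ \sum_{\text{descriptions}}\mathbf 1\{u\text{ is alive at }t_{j+1}\}\,e^{\Delta_j\rho_{t_{j+1}}(u)} .$$

Group the descriptions by their pattern: which entries are which fixed symbols, and which entries share a Poisson point. There are at most C patterns, and each involves r ≤ d+1 distinct Poisson points.

We apply the multivariate Mecke equation ([Last and Penrose 2017], Theorem 4.4). It says that the expected sum over r-tuples of distinct points equals the integral, with respect to the r-fold intensity, of the expected summand for the process with these r points added. Once the r points are fixed, u is deterministic, and Lemma 1 bounds the integrand by one. The pattern therefore contributes at most k_σ^r, and (2) completes the proof. □

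THEOREM 1. *In every dimension d and for every stopping time τ,*

$$E\,S(\tau)\le C\Bigl(m(0)+E\sum_{j:\ t_j<\tau}m(t_j)\Bigr),$$

*where C depends only on d.*

PROOF. For y ≥ 1 and θ > 0 we have y^{d+1} ≤ θy^{d+2} + θ^{−(d+1)}. With θ small enough, Lemma 2 gives

$$E[\Phi_{j+1}\mid\mathcal F_j]\le \tfrac12\Phi_j+C\,m(t_j).$$

The indicator I_j of {t_j < τ} is 𝓕_j-measurable and does not increase with j. Hence

E[I_{j+1}Φ_{j+1}] ≤ ½E[I_jΦ_j] + C·E[I_j m(t_j)].

All terms are finite. Summing over j ≤ n and letting n → ∞ yields

$$\sum_j E[I_j\Phi_j]\le 2\Phi_0+2C\sum_j E[I_j\,m(t_j)].$$

All initial weights are at most (α₀−1)/α₀ < 1, so Φ₀ ≤ 2^{d+2}m(0). Finally S(τ) ≤ m(0) + Σ_j I_jS_j, and E[I_jS_j] ≤ C·E[I_jΦ_j] by Lemma 2. □

Thus, in expectation, the whole history costs no more than writing down the partition once each time the running time doubles. No general position assumption was needed.

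## 3. THE ALGORITHM IN DETAIL

From now on d = 2. We modify the generator of [Hörmann 2000] so that its work is proportional to S. The sequence of hats keeps the same distribution.

That generator triangulates each polygon from its highest corner, which may change at every insertion. We triangulate from the design point, which stays inside its polygon for ever. A *sector* is the region spanned by a design point and one edge of its cell. It is a triangle, a half-strip or an angle.

As in [Hörmann 2000], a sector splits into a bounded number of generator regions with explicit volumes. In each of them, one coordinate has a simple log-concave density and the other is conditionally uniform. A pair can therefore be generated in bounded expected time ([Devroye 1986], Chapter VII).

Table 1. Data Structures

| Object | Stored information |
|---|---|
| Polytope Γ | vertices, edges and facets, as a doubly connected edge list |
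| Cell | design point and tangent plane |
| Sector | its edge, its generator regions, the volume below the hat |
| Discrete distribution | all sectors, weighted by their volumes |

Subprogram: **Sample**
Input: The data of Table 1.

`Repeat:`
 Choose a sector from the discrete distribution.
 Generate X from the hat over this sector, and a uniform random number V.
 `If` Vh(X) ≤ f(X), `return` X.
 `Else if` the stopping rule is not yet met, `call` **insert** with X and the sector.

Subprogram: **Insert**
Input: A rejected pair x and the sector in which it was generated.

Compute λ_x.
Find an end point of the sector's edge that is cut by λ_x.
Search from it along the edges of Γ, stopping at vertices that are not cut.
`For` all edges with a cut end point:
 `If` no point of the edge lies strictly below λ_x, delete it.
 `Else` shorten it to its intersection with λ_x.
`For` all facets that lost a vertex:
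 Close the gap by one new edge.
Store the new edges as the boundary of the new cell.
Delete or create the sectors of all deleted, shortened and new edges.
Update the discrete distribution for these sectors.

We count real arithmetic, evaluations of elementary functions, of g and of its gradient, and each access to the discrete distribution as one operation. A tree of partial sums performs such an access in logarithmic time. Structures with constant expected time are given in [Matias et al. 2003]. The construction of the starting partition is not counted.

PROPOSITION 1. *Subprogram Insert is correct. All its calls together need O(S) operations, and one trial of Sample needs O(1) further operations on average.*

PROOF. The function l is linear on the sector, and λ_x(x) = g(x) < l(x). So λ_x cuts one of the three vertices of the sector. It cannot cut the design point, where l = g. Hence it cuts an end point of the edge, and no point location is necessary.

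The vertices of a polytope that lie strictly on one side of a plane induce a connected subgraph. The search therefore finds all cut vertices, and in each facet they form one chain. No facet disappears, because design points stay inside their cells and the vertical facets contain the ray pointing downwards.

The work of one call is proportional to the number of pairs consisting of a cut vertex and an edge at it. At most one edge at such a vertex is vertical, and at least two are not. Each non-vertical pair belongs to a flag of a cell. This flag is destroyed and never returns, since cells only shrink. So the total work is O(S). The statement about Sample follows from the construction of the sectors. □

## 4. COMPUTATIONAL COMPLEXITY

In this section c and C are positive absolute constants. To apply Theorem 1 we need to know how quickly design points accumulate. The computations in [Hörmann 2000] suggest that O(1/ε) points give rejection constant 1+ε. We need this with a constant that is uniform in f, so we include a proof. It combines Dudley's approximation theorem with the argument that a cut near the centroid removes a fixed share of the mass, familiar from cutting plane methods (cf. [Bertsimas and Vempala 2004]).

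We use three facts about an isotropic log-concave distribution in dimension at most three ([Lovász and Vempala 2007], Section 5):

1. Its density is at most C everywhere, and at least c on the ball of radius 1/9 around the origin.
2. Its one-dimensional marginal densities are at most 1.
3. Every half-space containing the origin has probability at least 1/e.

We also use the theorem of [Dudley 1974]. A compact convex set in a ball of radius R in R³ has, for 0 < δ ≤ R, an enclosing polytope that lies in its δ-neighbourhood and has at most CR/δ facets.

Let K = {(x,s) : x ∈ D, s ≤ g(x)}.

LEMMA 3. *For 0 < η ≤ 1, the complement of K in R³ can be partitioned into at most C/η convex sets and a remainder of μ-measure at most η.*

PROOF. An affine change of x, combined with a shift of s that preserves μ, makes f isotropic. Let c₁ be the lower bound in fact 1. If f(x) ≥ c₁/e, the same bound holds on the convex hull of x and the disc of radius 1/9. This hull has area at least |x|/9, so |x| ≤ C. By concavity, g(x) ≤ b − a|x| with absolute constants a, b > 0.

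Let I = ⌊2 log(1/η)⌋. For 1 ≤ i ≤ I, the part of K in the slab b−i < s ≤ b−i+1 lies in a ball of radius Ci. Enclose it by Dudley's polytope with δ_i = ηe^{i/2} ≤ 1.

The part of the slab outside this polytope splits into at most Ci/δ_i convex sets, one for each facet. The part inside the polytope but outside K has volume at most Ci²δ_i, and hence μ-measure at most Ci²δ_i e^{−i}. A slab that misses K is a single convex set. Summing over i gives at most C/η convex sets and a remainder of measure at most Cη.

The half-space s > b is one more convex set. In the half-space s ≤ b−I, the complement of the pyramid s ≤ b − a‖x‖_∞ splits into four convex sets. The pyramid contains K, and its part in this half-space has measure at most C(1+I)²e^{−I} ≤ Cη. Replacing η by η/C finishes the proof. □

LEMMA 4. *For 0 < ε ≤ 1, let ν_ε be the number of insertions until W ≤ ε, and put M = 1/ε + log α₀. Then Eν_ε ≤ CM and Eν_ε² ≤ CM². The expected number of insertions up to time t is at most C(1 + log α₀ + √t).*

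PROOF. Let P be the convex region below the current l, so that μ(P∖K) = W. Apply Lemma 3 with η = min(W,1)/2. We obtain disjoint convex sets A₁,…,A_r outside K with r ≤ C/η, and the numbers μ_i = μ(P ∩ A_i) sum to at least W/2.

The next active point z = (x,s) lies in P ∩ A_i with probability μ_i/W. Given this, it has the log-concave distribution μ/μ_i on that set. In isotropic coordinates for this distribution, z has norm at most 1/9 with probability at least c. In that case every half-space containing z has probability at least 1/e − 1/9 > 1/4. The new plane removes such a half-space from P. Thus the expected decrease of W in one insertion is at least

$$c\sum_i \frac{\mu_i^2}{W}\ \ge\ \frac{cW}{4r}\ \ge\ \omega(W),\qquad\text{where }\ \omega(w)=c'\,w\min(w,1)$$

and c′ > 0 is absolute.

We finish with the usual drift argument (cf. [Johannsen 2010]). Let G(w) = ∫₀^w dy/ω(max(y,ε)). As ω is increasing, each insertion made while W > ε lowers G(W) by at least one in expectation. Hence Eν_ε ≤ G(α₀−1) ≤ CM.

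The same bound holds for the remaining number of insertions from any later hat. By Markov's inequality, each block of ⌈2CM⌉ insertions therefore reaches W ≤ ε with probability at least 1/2. This gives the second moment.

Once W ≤ η, points are inserted at rate at most η. The expected number up to time t is thus at most Eν_η + ηt. Take η = min(1, t^{−1/2}). □

Let n₀ be the number of starting points plus n_D.

THEOREM 2. *Let f be a bivariate log-concave density on a (possibly open) convex polygon, let α₀ < ∞, and let 0 < ε ≤ 1.*

*(a) If the insertions stop when there are N design points or when α ≤ 1+ε, whichever happens first, then*

$$E\,S\le C\,(N+n_D)\log(2N\alpha_0/\varepsilon).$$

*(b) If they stop when α ≤ 1+ε, then*

$$E\,S\le C\bigl(1/\varepsilon+(n_0+\log\alpha_0)\log(2\alpha_0/\varepsilon)\bigr).$$

*(c) If they never stop, then the change during the generation of the first n pairs satisfies*

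$$E\,S\le C\bigl(\sqrt n+(n_0+\log\alpha_0)\log(2\alpha_0 n)\bigr).$$

*The same bounds hold for the expected number of operations in Subprogram Insert.*

PROOF. In each case let τ be the time at which we stop counting. The number of indices j with t_j < τ is at most 1 + log₂(1+α₀τ).

(a) Before τ, points are inserted at rate greater than ε, so Eτ ≤ N/ε. Apply Theorem 1, (1) and Jensen's inequality.

(b) Put B = n₀ + log α₀. By (1) and Lemma 4,

$$E\,m(t)\le C\,(B+\sqrt t\,). \tag{3}$$

Let t* = M/ε. Then Eτ ≤ Eν_ε/ε ≤ Ct*. Also √t* ≤ M and α₀t* ≤ (α₀/ε)². Since t_{j+1} ≥ 2t_j, the terms with t_j ≤ t* contribute at most C(M + B log(2α₀/ε)) to the sum in Theorem 1.

On the event t_j < τ we have m(t_j) ≤ 12(n₀+ν_ε). The inequalities of Cauchy–Schwarz and Markov give

$$E\bigl[m(t_j)\mathbf 1\{t_j<\tau\}\bigr]\le C\,(n_0+M)\sqrt{t^*/t_j}.$$

The sum of these terms over t_j > t* is at most C(n₀+M), and (b) follows.

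(c) Here τ is the time of the n-th accepted pair. It is independent of the hats and has mean n, so P(t_j < τ) ≤ min(1, n/t_j). Apply Theorem 1 conditionally on τ and sum (3) with these weights.

The last assertion is Proposition 1. □

Most densities of practical interest have some curvature somewhere, and then the cost is linear in N.

COROLLARY 1. *Suppose that g(x) + a|x|² is concave on some disc in D for some a > 0. Then the expected change up to N design points is O(N), with a constant that depends on f and the starting points. For these densities the order 1/ε in Theorem 2(b) is attained.*

PROOF. Let the disc have radius 3r, and let U be the concentric disc of radius r. Take x ∈ U and a design point y. On the segment from y to x, the function λ_y − g is convex and nondecreasing. It is strongly convex on the last piece of length min(|x−y|, r). Hence

λ_y(x) − g(x) ≥ a·min(|x−y|, r)².

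The N discs of radius r/√(2N) around the design points cover at most half of U. On the rest of U we have h − f ≥ f·(l−g) ≥ (min_U f)·ar²/(2N). So every hat with at most N planes has W ≥ c_f/N, where c_f > 0 depends only on f.

Theorem 2(b) with ε = min(1, c_f/(2N)) now gives the upper bound. Conversely, W ≤ ε requires at least c_f/ε planes, and each plane has flags of its own. □

Among the test distributions of [Hörmann 2000], the corollary covers the normal distribution, the bivariate beta distribution with all parameters greater than one, and the distribution NS1.

One might expect, by analogy with random insertion orders, that the change is always O(N) with an absolute constant. This is false.

THEOREM 3. *For all integers p ≥ 2 and q ≥ 1 there are a log-concave density on a rectangle and a single starting point with α₀ ≤ 3 such that the following holds. Algorithm 1 reaches h = f with exactly N = p+q+1 design points. Before that, W > c·4^{−4q}p^{−4}. The expected change is at least c·pq.*

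PROOF. Let D = (−1,1) × (0,1), with coordinates (x,y). Put

a_k = 4^{−k} (0 ≤ k ≤ q), b_i = (i−½)/p (1 ≤ i ≤ p), δ = a_q/8, η = c₀δ/p⁴,

where c₀ ≤ 1/3 is a small absolute constant. Define the *walls* w_i and the *floors* φ_k by

$$w_i=-x+\delta\bigl(y^2-(y-b_i)^2\bigr),\qquad \varphi_k=\eta\bigl(x^2-(x-a_k)^2\bigr).$$

All of them are affine. Let ψ be their maximum, and let f be proportional to e^{−ψ}.

We have |w_i + x| ≤ δ and |φ_k| ≤ 3η ≤ δ. So every wall exceeds every floor for x < −2δ, and every floor exceeds every wall for x > 2δ. Start at (0.9, 0.5), where ψ = φ₀. Then α₀ ≤ e^{1+2δ} ≤ 3.

Every insertion adds a missing wall or floor. Call the difference between ψ and the maximum of the planes present the *gap*. Since these functions lie between −1 and 2, h − f equals the gap up to absolute factors.

If wall i is missing, the gap is at least δ/(2p²) on the set x < −½, |y−b_i| ≤ 1/(4p). This set contributes at least cδ/p³ to W. If floor k is missing, the gap is at least cηa_k² on the strip |x−a_k| ≤ a_k/8, which contributes at least cηa_k³. This proves the statements about N and W.

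Where ψ is a floor, the gap is at most 6η. So, as long as a wall is missing, the next plane is a floor with probability at most Cηp³/δ = Cc₀/p. For small c₀, the first p insertions are the p walls with probability at least 1/2. We condition on this event.

Let k be the largest index of a floor that is present. Call an insertion a *record* if it adds a floor with a larger index. For r ≥ 1, the region where ψ is a floor of index at least k+r lies in the strip −2δ ≤ x ≤ a_{k+r−1}. There the gap is at most η(x−a_k)² ≤ 4ηa_k². The region therefore contributes at most Cηa_k³4^{−r} to W.

On the strip a_{k+1} ≤ x ≤ 2a_{k+1} we have ψ = φ_{k+1}, and the gap is at least 3ηa_{k+1}². This strip contributes at least cηa_k³.

Consequently a record raises k by at least r with conditional probability at most C4^{−r}. Its conditional mean increment is at most C. As k must rise from 0 to q, the expected number of records is at least cq.

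Consider the partition just after a record. On the strip |x| ≤ 2δ the new floor is the highest floor present, because its point a_k is the nearest. On each line y = i/p with 1 ≤ i < p, the walls w_i and w_{i+1} are equal and are the highest walls. They meet the new floor at a point of this strip. These p−1 points are vertices of the new cell. Every record thus creates at least p−1 new flags, and E S ≥ c·pq. □

For p = q the expected change is of order N², which by (1) is the largest possible order. Every generator that stores the vertices of the polygons after each insertion then needs quadratic time.

For log p ≤ q ≤ p and ε = c·4^{−4q}p^{−4}, we have log(2Nα₀/ε) ≤ Cq. So Theorem 2(a) is sharp up to the constant throughout this range. The densities in Theorem 3 depend on N and the accuracy is extreme, so there is no conflict with Theorem 2(b).

The proof of Theorem 1 uses the sampling rule only through the fact that the set of active points shrinks. It therefore applies to other adaptive rules. For example, take a finite point set inside a triangle and the planes λ_x(y) = |x|² − 2⟨x,y⟩. Call (x,s) active if s lies between zero and the squared distance from x to the nearest chosen point. The cells are now Voronoi polygons, and the procedure is the k-means++ seeding of [Arthur and Vassilvitskii 2007]. Normalise the sum of squared distances after the first centre to one, and use α₀ = 1 in the definition of the phases. The proof of Theorem 2(a) then gives an expected change of O(N log(2N/ε)) until N centres are chosen or this sum has fallen to ε.

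All bounds above are for exact arithmetic. They do not include the search for an integrable starting hat on an unbounded domain. We have not implemented Subprogram Insert, and the proofs do not indicate from which N onwards it is faster than the original procedure.
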